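# What Duality Gaps Certify in Neural Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-min solvers for optimal transport (OT) can reach zero duality gaps at a wrong map. We determine what the gaps can be made to certify for an arbitrary convex cost functional and an arbitrary learned potential.

If the problem has a Monge solution, one extra term in the objective lets a gap $\varepsilon$ certify the same error as an exactly feasible $\varepsilon$-optimal plan. The constant is $1$ for every loss, every pair of distributions and every dimension.

For stochastic solutions, no convex regularizer chosen independently of the cost and the target can do this. On the unit ball of $\mathbb R^D$, conditional Wasserstein error $O(r)$ requires gaps that are smaller by a factor of order at least $D/r$. The factor is exponential in $D$ if the regularizer is estimated from polynomially many generated outputs. A one-sample regularizer that correlates the output with the latent noise attains the order $D/r$ for $r\ge e^{-D}$.

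## 1 Introduction

Neural OT solvers learn a transport map and a potential by solving a max-min problem (Rout et al., 2022; Fan et al., 2023; Korotin et al., 2023a). Asadulaev et al. (2024) extended this approach to general convex cost functionals. The user wants the map, but training only reduces two duality gaps. The basic question is whether small gaps imply an accurate map.

In general they do not, because the max-min problem has *fake solutions* (Korotin et al., 2023b). Asadulaev et al. prove an error bound for strongly convex functionals. This hypothesis excludes classic OT and is unavailable for both of their example functionals, so they propose adding a regularizer. Their bound then measures an energy distance to the solution of the *regularized* problem. It leaves open how close one gets to the solution of the original problem, and which regularizer should be used.

We answer both questions. Our **main contributions** are:

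1. For every convex functional with a Monge solution, we give a max-min objective whose outer gap certifies the map as well as exact feasibility would (§4.1). The regularizer of Asadulaev et al., followed by a median, does the same up to a factor $8$ (§4.2). Guarantees for learning from samples follow (§4.3).
2. For stochastic solutions, we prove lower bounds for all convex regularizers that do not depend on the cost or the target. They are exponential in the dimension for regularizers estimated from generated outputs (§5.1).
3. We show that a regularizer which also reads the latent noise avoids this obstruction and matches the general lower bound (§5.2).

The table summarizes the results. The *price*, defined in §5.1, compares the gaps needed for error $O(r)$ with the suboptimality at which a feasible plan has error $r$.

| Solutions | Regularizer | Price |
|---|---|---|
| Deterministic | Anchor, or interaction energy with a median | $1$ |
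| Arbitrary | Any that is estimated from $K$ outputs | $\gtrsim r\,(c/r)^D/K^4$ |
| Arbitrary | Best possible, for $e^{-D}\le r\le 1/16$ | $\asymp D/r$ |

**Notations.** The sets $\mathcal X$ and $\mathcal Y\subset\mathbb R^D$ are compact metric spaces with distributions $\mathbb P$ and $\mathbb Q$. We write $\Pi(\mathbb P)$ for the distributions on $\mathcal X\times\mathcal Y$ with first marginal $\mathbb P$, with the weak topology. The second marginal of $\pi$ is $\pi_{\mathcal Y}$. Plans with $\pi_{\mathcal Y}=\mathbb Q$ are *feasible* and form $\Pi(\mathbb P,\mathbb Q)$. The conditional Wasserstein distance is
$$W(\pi,\pi')=\int \mathbb W_1\big(\pi(\cdot|x),\pi'(\cdot|x)\big)\,d\mathbb P(x).$$
It is jointly convex. By Kantorovich–Rubinstein duality, it scales linearly along segments.

## 2 Background

**General OT.** Throughout, $\mathcal F:\Pi(\mathbb P)\to\mathbb R\cup\{+\infty\}$ is convex, lower semi-continuous (lsc), and finite at some feasible plan. Put
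$$\mathrm{Cost}=\min_{\pi\in\Pi(\mathbb P,\mathbb Q)}\mathcal F(\pi).$$
A map $T_0:\mathcal X\to\mathcal Y$ is a *Monge solution* if the law $\pi_0$ of $(x,T_0(x))$ attains this minimum.

**Max-min formulation.** Let $\mathbb S$ be an atomless latent distribution. Every $\pi\in\Pi(\mathbb P)$ is the law $\pi_T$ of $(x,T(x,z))$ for some measurable $T$, where $(x,z)\sim\mathbb P\times\mathbb S$. Solvers address
$$\sup_{v\in\mathcal C(\mathcal Y)}\inf_T\mathcal L(v,T),\qquad \mathcal L(v,T)=\mathcal F(\pi_T)-\mathbb E\,v(T(x,z))+\int v\,d\mathbb Q.\tag{1}$$
We also write $\mathcal L(v,\pi)$. The *duality gaps* of a pair $(\hat v,\hat T)$ are
$$\varepsilon_1=\mathcal L(\hat v,\hat T)-\inf_T\mathcal L(\hat v,T),\qquad \varepsilon_2=\sup_v\inf_T\mathcal L(v,T)-\inf_T\mathcal L(\hat v,T).$$
When we modify the objective, the gaps refer to the modified objective.

**Fake solutions.** Let $\mathcal Y=[-1,1]^2$, let $\mathbb P=\mathbb Q$ be uniform on $[-1,1]\times\{0\}$, and use the cost $\frac12\|x-y\|^2$. The OT map is the identity. Yet for $\hat v(y)=\frac12y_2^2$, every map whose first coordinate is $x_1$ has $\varepsilon_1=\varepsilon_2=0$.

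**The modulus of a problem.** Fix a Monge solution $T_0$ and a continuous loss $\ell\ge0$ on $\mathbb R^D\times\mathbb R^D$ with $\ell(y,y)=0$. Define
$$\omega(t)=\sup\Big\{\int\ell(y,T_0(x))\,d\pi:\ \pi\in\Pi(\mathbb P,\mathbb Q),\ \mathcal F(\pi)\le\mathrm{Cost}+t\Big\}.$$
This is the worst error of an ideal solver that matches $\mathbb Q$ exactly and is $t$-optimal. No error bound for (1) can be smaller than $\omega(\varepsilon_1+\varepsilon_2)$ at positive gaps. Indeed, a feasible plan with excess cost $t$ has $\varepsilon_1=t+\varepsilon_2$, and $\varepsilon_2$ can be arbitrarily small.

## 3 Related Work: Error Analysis of Max-Min Solvers

**Restricted potentials.** Makkuva et al. (2020), Rout et al. (2022) and Fan et al. (2023) bound the map error by duality gaps for classic OT. They impose convexity-type conditions on the *learned* potential, as does the statistical analysis of Tarasov et al. (2026). Selitskiy & Millard (2026) allow uniformly Lipschitz potentials for the quadratic cost and regular densities. Their bound contains the distance between the generated and target distributions as an additional term.

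**Removing fake solutions.** Korotin et al. (2023b) use strictly convex kernel costs, and Asadulaev et al. (2024) make this quantitative for the regularized plan. Choi et al. (2025) and Chu et al. (2026) add noise to the source and study the resulting solutions as the noise vanishes.

**Stability of OT.** Estimates of the kind measured by $\omega$ are known for particular costs under regularity assumptions (Gigli, 2011; Li & Nochetto, 2021; Gallouët et al., 2022). Cazelles et al. (2026) control the map error through Brenier potentials for the quadratic cost. Our results turn any bound on $\omega$ into a guarantee for a max-min solver.

## 4 Certifying Monge Maps

All proofs are in Appendix A.

### 4.1 Max-Min Reformulation with an Anchor

We give the maximizing player a second variable: a bounded measurable map $a:\mathcal X\to\mathbb R^D$, called the *anchor*. For $\gamma>0$, put
$$\mathcal L_\gamma(v,a,T)=\mathcal L(v,T)-\gamma\,\mathbb E\,\ell\big(T(x,z),a(x)\big),\qquad \mathcal J(v,a)=\inf_T\mathcal L_\gamma(v,a,T).\tag{2}$$
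The anchor is fitted to the generator's outputs, and the generator is rewarded for moving away from it. The solver returns the anchor. Its error and outer gap are
$$\mathrm{err}(a)=\int\ell(T_0(x),a(x))\,d\mathbb P(x),\qquad \varepsilon_2(v,a)=\sup\mathcal J-\mathcal J(v,a).$$
Let $B(\gamma)=\sup_{t\ge0}\{\omega(t)-t/\gamma\}$.

**Theorem 1 (The outer gap certifies the Monge map).** *Let $T_0$ be a Monge solution. For every $\gamma>0$, every potential $\hat v$ and every anchor $\hat a$,*
$$\mathrm{err}(\hat a)\le B(\gamma)+\frac{\varepsilon_2(\hat v,\hat a)}{\gamma}.\tag{3}$$
*Moreover, for every $\varepsilon>0$,*
$$\inf_{\gamma>0}\Big\{B(\gamma)+\frac\varepsilon\gamma\Big\}=\omega(\varepsilon).\tag{4}$$
*If the OT plan is unique, then $B(\gamma)\to0$ as $\gamma\to0$.*

The error in (3) is measured against the solution of the *original* problem. By (4), a suitable weight makes the bound equal to that of the ideal solver, or arbitrarily close to it. We assume neither densities nor the existence of an optimal potential. The inner gap does not appear.

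**Practical considerations.** The anchor is trained by regression on generated samples, alongside the potential. The added term has an unbiased one-sample estimator. An upper bound on $\omega$ suffices to choose $\gamma$. If the OT plan is unique, any schedule with $\gamma\to0$ and $\varepsilon_2/\gamma\to0$ is consistent.

**Relation to prior works.** For the quadratic cost and loss, maximizing over the anchor gives a weak quadratic cost (Gozlan & Juillet, 2020). For that cost and particular optimal potentials, Korotin et al. (2023b) observed that fake solutions still have the correct conditional mean. Our argument is a Lagrangian form of maximizing the error over a sublevel set, which Meilă (2018) used to certify clusterings.

### 4.2 Error Bounds for the Conditional Interaction Energy

The extra network can be avoided. The regularizer of Asadulaev et al. (2024, Appendix D) is
$$\mathcal R_{\rm en}(\pi)=-\tfrac12\iiint\|y-y'\|\,d\pi(y|x)\,d\pi(y'|x)\,d\mathbb P(x).$$

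**Theorem 2 (The median of the generator is certified).** *Let $T_0$ be a Monge solution and $\ell(y,y')=\|y-y'\|$. Let $(\hat v,\hat T)$ have gaps $\varepsilon_1,\varepsilon_2$ in (1) for the functional $\mathcal F+\gamma\mathcal R_{\rm en}$. Choose measurably*
$$\hat a(x)\in\arg\min_{y\in\mathcal Y}\ \mathbb E_z\|\hat T(x,z)-y\|.$$
*Then*
$$\mathrm{err}(\hat a)\le8\Big(B(\gamma)+\frac{\varepsilon_1+\varepsilon_2}{\gamma}\Big).$$

### 4.3 Learning from Samples

Let $\Theta$ be a class of pairs $\theta=(v,a)$, and put $\varepsilon_\Theta=\inf_{\theta\in\Theta}\varepsilon_2(\theta)$.

**Corollary 1 (Empirical and stochastic training).** *Let $T_0$ be a Monge solution.*

*(a) Let $\mathcal T$ be a class of generators containing some $T^\circ$ with $\mathcal L_\gamma(\theta,T^\circ)\le\mathcal L_\gamma(\theta,T_0)+\delta$ on $\Theta$. Let $\widehat{\mathcal L}$ be an estimate with $|\widehat{\mathcal L}-\mathcal L_\gamma|\le\Delta$ on $\Theta\times\mathcal T$. If $(\hat v,\hat a)$ maximizes $\inf_{\mathcal T}\widehat{\mathcal L}$ over $\Theta$, then*
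$$\mathrm{err}(\hat a)\le B(\gamma)+(\varepsilon_\Theta+\delta+2\Delta)/\gamma.$$

*(b) Let $\Theta$ be parameterized linearly by the centered ball of radius $H$ in a Hilbert space, and let $\ell(y,\cdot)$ be convex. Start at $\theta_1=0$. At step $k$, take any $T_k$ with $\mathcal L_\gamma(\theta_k,T_k)\le\mathcal L_\gamma(\theta_k,T_0)+\delta$. Make a projected ascent step of size $H/(\sigma\sqrt n)$ along a conditionally unbiased supergradient $g_k$ of $\mathcal L_\gamma(\cdot,T_k)$, with $\mathbb E\|g_k\|^2\le\sigma^2$. The average $\bar a$ of the first $n$ anchors satisfies*
$$\mathbb E\,\mathrm{err}(\bar a)\le B(\gamma)+\big(\varepsilon_\Theta+\delta+H\sigma/\sqrt n\big)/\gamma.$$

Part (a) allows arbitrary architectures. In both parts, the generator only has to compete with the single map $T_0$. It need not approximate the best response to each potential.

## 5 Certifying Stochastic Plans

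### 5.1 The Price of a Regularizer

In this subsection, $\mathcal Y$ is the unit ball of $\mathbb R^D$ and $\mathbb P$ is fixed.

**Definition 1 (Stable problem).** A problem $(\mathcal F,\mathbb Q)$ is *$r$-stable* around an OT plan $\pi_0$ if every feasible $\pi$ with $\mathcal F(\pi)\le\mathrm{Cost}+1$ satisfies $W(\pi,\pi_0)\le r$.

The number $1$ only fixes the scale of $\mathcal F$.

**Definition 2 (Price).** A *regularizer* is a convex lsc functional $\mathcal R:\Pi(\mathbb P)\to\mathbb R$. It may depend on $\mathbb P$, $D$ and $r$, but not on $\mathcal F$ or $\mathbb Q$. It has *price $\Lambda$ at tolerance $\kappa$* if, for every problem that is $r$-stable around some $\pi_0$, the gaps of every pair $(\hat v,\hat\pi)$ for $\mathcal F+\mathcal R$ satisfy
$$\varepsilon_1+\varepsilon_2\le1/\Lambda\quad\Longrightarrow\quad W(\hat\pi,\pi_0)\le\kappa r.$$

For deterministic $\pi_0$ and the Euclidean loss, stability gives $\omega(t)\le r\max(1,t)$, so $B(1/r)\le r$. Gaps at most $1$ then certify error $2r$ for the anchor and $16r$ for the median. In this sense, Monge problems have price $1$ in every dimension.

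**Definition 3 ($K$-sample regularizer).** A regularizer is *$K$-sample* if
$$\mathcal R(\pi)=\mathbb E\,\psi(x_1,\dots,x_N,y_1,\dots,y_K)$$
for a function $\psi$ that is integrable for every $\pi$. Here the $x_i\sim\mathbb P$ are independent, and the $y_k\sim\pi(\cdot|x_{i(k)})$ are conditionally independent, for fixed indices $i(k)$.

These are the regularizers estimated from a minibatch of inputs and outputs, as in Algorithm 2 of Asadulaev et al. (2024). For example, $\mathcal R_{\rm en}$ has $K=2$. We assume no bound or continuity for $\psi$.

**Theorem 3 (Lower bounds for all regularizers).** *Let $\mathbb P$ be atomless and $0<\kappa r\le1/8$. Suppose $\mathcal R$ has price $\Lambda$ at tolerance $\kappa$. Then*
$$\Lambda\ge\frac{D}{256\,\kappa^2r}.\tag{5}$$
*If $\mathcal R$ is $K$-sample, then also*
$$\Lambda\ge\frac{r}{48K^4}\,(8\kappa r)^{-D}.\tag{6}$$

Post-processing does not avoid these bounds. Suppose a rule $\mathrm{Out}(\hat v,\hat\pi)$, independent of $\mathcal F$ and $\mathbb Q$, satisfies Definition 2 in place of $\hat\pi$. Take $\mathcal F$ finite only at $\pi$, and $\mathbb Q=\pi_{\mathcal Y}$. Every pair $(v,\pi)$ then has zero gaps, so $W(\mathrm{Out}(v,\pi),\pi)\le\kappa r$. Hence $\mathcal R$ itself has price $\Lambda$ at tolerance $2\kappa$.

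**Relation to prior works.** The proof of (5) is a martingale argument in the style of Pisier (1975). For (6), we treat an expectation as a polynomial in $1/n$, as in Zhandry (2012), and bound it by the method of Ehlich & Zeller (1964).

### 5.2 Latent-Guided Cost Functional

A $K$-sample regularizer ignores which latent vector produced each output. Using this information removes the exponential factor. Let $\mathbb S=\mathcal N(0,I_D)$ and consider
$$\mathcal L(v,T)-\gamma\,\mathbb E\langle z,T(x,z)\rangle.\tag{7}$$
The corresponding regularizer of plans is $-\gamma\mathcal M$. Here $\mathcal M(\pi)$ is the maximum of $\mathbb E\langle z,y\rangle$ over triples with $(x,z)\sim\mathbb P\times\mathbb S$ and $(x,y)\sim\pi$.

Let $w(\mathcal Y)=\mathbb E\max_{y\in\mathcal Y}\langle z,y\rangle$. Let $w(\mathbb Q)$ be the maximum of $\mathbb E\langle z,y\rangle$ over couplings of $\mathbb S$ and $\mathbb Q$.

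**Theorem 4 (Error bounds for the latent-guided functional).** *For every $\mathcal F$, $\mathbb P$, $\mathbb Q$, compact $\mathcal Y$ and $\gamma>0$, the following hold.*

*(a) Among maps with $\pi_T\in\Pi(\mathbb P,\mathbb Q)$, objective (7) has an almost surely unique minimizer $T^*$. It satisfies $\mathcal F(\pi_{T^*})\le\mathrm{Cost}+\gamma w(\mathbb Q)$.*

*(b) Every pair $(\hat v,\hat T)$ with gaps $\varepsilon_1,\varepsilon_2$ in (7) satisfies*
$$\mathbb E\|\hat T(x,z)-T^*(x,z)\|\le\sqrt{7\,w(\mathcal Y)(\varepsilon_1+\varepsilon_2)/\gamma}.$$

*(c) Regarded as a general OT problem with input $(x,z)$, the regularized problem has Monge solution $T^*$. Its modulus for the Euclidean loss satisfies $\omega(t)\le\sqrt{7\,w(\mathbb Q)\,t/\gamma}$.*

*(d) Let $\mathcal Y$ be the unit ball, $r\le1/2$, $b=\sqrt D+\sqrt{2\log(1/r)}+2$ and $\gamma=1/(2br)$. Then $-\gamma\mathcal M$ has price $14\,b\sqrt D/r$ at tolerance $2$.*

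By Theorems 3 and 4, for atomless $\mathbb P$ and $e^{-D}\le r\le1/16$, the best price at tolerance $2$ lies between $D/(1024r)$ and $62D/r$. By (c) and Theorem 1, adding an anchor $a(x,z)$ replaces the ambient width $w(\mathcal Y)$ by the width $w(\mathbb Q)$ of the data.

**Relation to prior works.** For the quadratic cost, (7) amounts to smoothing the source (Choi et al., 2025). Random linear perturbations are a standard stabilizer in online learning (Abernethy et al., 2014), including for non-convex losses (Suggala & Netrapalli, 2020). Lemma 3 below resembles the reverse Bobkov inequality of Barthe & Maurey (2000).

## 6 Illustrations

**Quadratic cost.** Let $\mathcal X\subset\mathbb R^D$ and $T_0=\nabla\varphi$, where $\varphi$ is convex on $\mathbb R^D$ with $\lambda$-Lipschitz gradient. Strong convexity of $\varphi^*$ gives
$$\varphi(x)+\varphi^*(y)-\langle x,y\rangle\ge\|y-T_0(x)\|^2/(2\lambda).$$
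For the cost $\frac12\|x-y\|^2$, the left side integrates to the excess cost of any feasible plan. Thus $\omega(t)\le2\lambda t$ for the squared loss. With $\gamma=1/(2\lambda)$ we have $B(\gamma)=0$, and
$$\|\hat a-T_0\|^2_{L^2(\mathbb P)}\le2\lambda\,\varepsilon_2.$$
This holds for any learned potential and any source, including the example of §2. Theorem 2 gives $L^1$ error at most $8\sqrt{2\lambda\varepsilon}$ when $\gamma=\sqrt{2\varepsilon/\lambda}$ and $\varepsilon_1+\varepsilon_2\le\varepsilon$.

**Pair-guided functional.** For $\mathcal F(\pi)=\int\ell(y,y^*(x))\,d\pi$ and $\mathbb Q=y^*_\#\mathbb P$, we have $\omega(t)\le t$. Taking $\gamma=1$ gives $\mathrm{err}(\hat a)\le\varepsilon_2$.

**Class-guided functional.** This functional of Asadulaev et al. depends only on the output law of each class, so it typically has many solutions. Theorem 4 selects one map within $\gamma w(\mathbb Q)$ of the optimal cost and certifies it.

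## 7 Discussion

With a suitable objective, replacing the marginal constraint by a potential loses nothing for Monge problems. For stochastic plans a loss is unavoidable, and its size depends on whether the regularizer can read the latent noise.

Our results have several limitations. The best weight in Theorem 1 depends on $\omega$. We do not prove that gradient descent solves the inner problem, and we report no experiments. Theorem 3 does not cover penalties that depend on $\mathbb Q$. For $r<e^{-D}$, our two bounds on the best price differ by a factor of order $\sqrt{\log(1/r)/D}$.

## A Proofs

### A.1 Proofs of Results of §4

Lemma 1 and the proof of Theorem 1 hold for any Polish space $\mathcal X$. We use this generality for the input $(x,z)$ in Theorem 4.

**Lemma 1 (Compactness and duality).**

*(i) The set $\Pi(\mathbb P)$ is compact. The map $\pi\mapsto\int f\,d\pi$ is continuous on it whenever $f$ is measurable in $x$, continuous in $y$, and $\int\max_y|f|\,d\mathbb P<\infty$.*

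*(ii) If $\mathcal G:\Pi(\mathbb P)\to\mathbb R\cup\{+\infty\}$ is convex, lsc and finite at some feasible plan, then*
$$\sup_v\inf_{\pi\in\Pi(\mathbb P)}\Big\{\mathcal G(\pi)+\int v\,d(\mathbb Q-\pi_{\mathcal Y})\Big\}=\min_{\pi\in\Pi(\mathbb P,\mathbb Q)}\mathcal G(\pi).$$

*Proof.* Compactness follows from Prokhorov's theorem. For continuity, approximate $x\mapsto f(x,\cdot)$ in $L^1(\mathbb P;\mathcal C(\mathcal Y))$ by bounded continuous maps. The integrals converge uniformly over $\Pi(\mathbb P)$.

Part (ii) is the max-min reformulation of Asadulaev et al.; we include a direct proof. For a signed measure $\nu$, put $g(\nu)=\inf\{\mathcal G(\pi):\pi_{\mathcal Y}=\nu\}$. This function is proper and convex. Its sublevel sets are continuous images of compact sets, so it is weak-$*$ lsc. The claim is the Fenchel–Moreau identity $g^{**}(\mathbb Q)=g(\mathbb Q)$. ∎

**Proof of Theorem 1.** Since $T_0$ pushes $\mathbb P$ to $\mathbb Q$, the potential cancels at $T_0$. For all $(v,a)$,
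$$\mathcal J(v,a)\le\mathcal L_\gamma(v,a,T_0)=\mathrm{Cost}-\gamma\,\mathrm{err}(a).\tag{8}$$
Next, use $T_0$ as the anchor. The added term is affine and continuous in $\pi$, so Lemma 1 gives
$$\sup\mathcal J\ge\sup_v\mathcal J(v,T_0)=\min_{\pi\in\Pi(\mathbb P,\mathbb Q)}\Big\{\mathcal F(\pi)-\gamma\int\ell(y,T_0(x))\,d\pi\Big\}\ge\mathrm{Cost}-\gamma B(\gamma).\tag{9}$$
The last step holds because a feasible plan with excess cost $t$ has error at most $\omega(t)$. Subtracting (8) from (9) proves (3).

The function $\omega$ is bounded and nondecreasing. It is concave because $\mathcal F$ is convex and the error is affine in $\pi$. Taking $t=\varepsilon$ in the definition of $B$ gives "$\ge$" in (4).

For the reverse inequality, let $s\ge0$ be a supergradient of $\omega$ at $\varepsilon$. If $s>0$, then $B(1/s)=\omega(\varepsilon)-s\varepsilon$, so equality holds at $\gamma=1/s$. If $s=0$, then $B(\gamma)\le\omega(\varepsilon)$ for all $\gamma$, and we let $\gamma\to\infty$.

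Finally, suppose the OT plan is unique. By compactness and lower semi-continuity, feasible plans whose excess costs tend to zero converge to $\pi_0$. Hence $\omega(t)\to0$ as $t\to0$. For every $t>0$,
$$0\le B(\gamma)\le\max\{\omega(t),\ \sup\omega-t/\gamma\}.$$
Let $\gamma\to0$ and then $t\to0$. ∎

**Proof of Theorem 2.** For independent $Y,Y'\sim\mu$ and $U,U'\sim\nu$, put
$$\mathcal E^2(\mu,\nu)=2\mathbb E\|Y-U\|-\mathbb E\|Y-Y'\|-\mathbb E\|U-U'\|.$$
The energy distance $\mathcal E$ is a metric. Let $\rho^2(\pi,\pi')=\int\mathcal E^2(\pi(\cdot|x),\pi'(\cdot|x))\,d\mathbb P$. By Asadulaev et al. (2024, Propositions 3 and 4), $\mathcal R_{\rm en}$ is convex and lsc, and
$$\mathcal R_{\rm en}\Big(\frac{\pi+\pi'}2\Big)\le\frac{\mathcal R_{\rm en}(\pi)+\mathcal R_{\rm en}(\pi')}2-\frac18\rho^2(\pi,\pi').$$

Let $\mathcal L'$ be objective (1) for $\mathcal F+\gamma\mathcal R_{\rm en}$. Put $m=\inf_\pi\mathcal L'(\hat v,\pi)$ and $\hat\pi=\pi_{\hat T}$. The triangle inequality gives
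$$-\mathcal R_{\rm en}(\pi)\le\int\|y-T_0(x)\|\,d\pi.$$
As in (9), it follows that $m\ge\mathrm{Cost}-\gamma B(\gamma)-\varepsilon_2$.

We have $\mathcal L'(\hat v,\hat\pi)=m+\varepsilon_1$. Also $\mathcal L'(\hat v,\pi_0)=\mathrm{Cost}$, since $\mathcal R_{\rm en}(\pi_0)=0$. Evaluating at the midpoint of $\hat\pi$ and $\pi_0$ gives
$$m\le\tfrac12(m+\varepsilon_1)+\tfrac12\mathrm{Cost}-\tfrac\gamma8\rho^2(\hat\pi,\pi_0).$$
Therefore $\rho^2(\hat\pi,\pi_0)\le4\big(B(\gamma)+(\varepsilon_1+\varepsilon_2)/\gamma\big)$.

The point $\hat a(x)$ minimizes $y\mapsto\mathcal E(\delta_y,\hat\pi(\cdot|x))$ over $\mathcal Y$. By the triangle inequality,
$$2\|\hat a(x)-T_0(x)\|=\mathcal E^2(\delta_{\hat a(x)},\delta_{T_0(x)})\le4\,\mathcal E^2(\hat\pi(\cdot|x),\delta_{T_0(x)}).$$
Integrating gives $\mathrm{err}(\hat a)\le2\rho^2(\hat\pi,\pi_0)$. ∎

**Proof of Corollary 1.** (a) Write $\hat\theta=(\hat v,\hat a)$. By (8), for every $\theta\in\Theta$,
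$$\mathrm{Cost}-\gamma\,\mathrm{err}(\hat a)+\delta\ge\inf_{\mathcal T}\widehat{\mathcal L}(\hat\theta,\cdot)-\Delta\ge\inf_{\mathcal T}\widehat{\mathcal L}(\theta,\cdot)-\Delta\ge\mathcal J(\theta)-2\Delta.$$
Take the supremum over $\theta$ and apply (9).

(b) We use the argument of Zinkevich (2003). With step size $\eta$, every $\theta\in\Theta$ satisfies
$$\|\theta_{k+1}-\theta\|^2\le\|\theta_k-\theta\|^2-2\eta\langle g_k,\theta-\theta_k\rangle+\eta^2\|g_k\|^2.$$
The objective is concave in $\theta$. Summing and taking expectations gives
$$\frac1n\sum_{k=1}^n\mathbb E\big[\mathcal L_\gamma(\theta,T_k)-\mathcal L_\gamma(\theta_k,T_k)\big]\le\frac{H\sigma}{\sqrt n}.$$
The first term in brackets is at least $\mathcal J(\theta)$. The second is at most $\mathrm{Cost}-\gamma\,\mathrm{err}(a_k)+\delta$. Convexity of $\mathrm{err}$ and (9) finish the proof. ∎

### A.2 Proofs of Results of §5.1

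Assume the hypotheses of Theorem 3. Put $u=\kappa r$, and define the Jensen gap
$$j(\pi,\pi')=\frac{\mathcal R(\pi)+\mathcal R(\pi')}2-\mathcal R\Big(\frac{\pi+\pi'}2\Big).$$
The next lemma shows that $\mathcal R$ must curve along every long segment, yet vary little on a large simplex.

**Lemma 2 (Consequences of a finite price).**

*(i) If $W(\pi,\pi')>u$, then $j(\pi,\pi')\ge1/(2\Lambda)$.*

*(ii) Suppose $\mathcal Y$ contains $m$ points at mutual distances at least $\delta$. Then there are $\pi_1,\dots,\pi_m\in\Pi(\mathbb P)$ whose mixtures $\pi^p=\sum_sp_s\pi_s$ satisfy, for all probability vectors $p,q$,*
$$\mathcal R(\pi^p)-\mathcal R(\pi^q)\le\frac2r,\qquad W(\pi^p,\pi^q)\ge\frac\delta2\|p-q\|_1-2u.\tag{10}$$

*Proof.* (i) First suppose $\pi_{\mathcal Y}\ne\pi'_{\mathcal Y}$. Let $\mathcal F$ be zero on the segment $[\pi,\pi']$ and $+\infty$ elsewhere, and let $\mathbb Q=\pi_{\mathcal Y}$. The only feasible plan of finite cost is $\pi$, so the problem is $r$-stable around $\pi$.

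Since the marginals differ, we can choose $\hat v$ so that $\int\hat v\,d(\pi'_{\mathcal Y}-\pi_{\mathcal Y})$ is a subgradient of $t\mapsto\mathcal R((1-t)\pi+t\pi')$ at $t=1/2$. The midpoint then solves the inner problem, and the pair $(\hat v,\pi')$ has
$$\varepsilon_1+\varepsilon_2=2j(\pi,\pi').$$
As $W(\pi',\pi)>u$, Definition 2 forces this number to exceed $1/\Lambda$.

If the marginals coincide, replace $\pi'$ by $\pi'_\eta=(1-\eta)\pi'+\eta\pi''$, where $\pi''_{\mathcal Y}\ne\pi_{\mathcal Y}$. The first case applies for small $\eta>0$. Convexity and lower semi-continuity give $\limsup_{\eta\to0}j(\pi,\pi'_\eta)\le j(\pi,\pi')$.

(ii) Index the points as $y_s$, $s\in\mathbb Z_m$, and let $\mathbb Q$ be uniform on them. Choose a measurable $i:\mathcal X\to\mathbb Z_m$ that is uniform under $\mathbb P$. Let $\tau_s$ be the plan of the map $x\mapsto y_{i(x)+s}$, and consider the pair-guided functional
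$$\mathcal F_s(\pi)=\frac1r\int\|y-y_{i(x)+s}\|\,d\pi=\frac1rW(\pi,\tau_s).$$
The problem $(\mathcal F_s,\mathbb Q)$ is $r$-stable around $\tau_s$. Let $\pi_s$ minimize $\mathcal F_s+\mathcal R$ over $\Pi(\mathbb P,\mathbb Q)$. By Lemma 1, it has arbitrarily small gaps with suitable potentials. Hence $W(\pi_s,\tau_s)\le u$.

Since $0\le\mathcal F_s\le2/r$, optimality gives $\mathcal R(\pi_s)\le\mathcal R(\pi)+2/r$ for every feasible $\pi$. Take $\pi=\pi^q$ and use convexity to obtain the first inequality in (10).

For each $x$, the conditional laws of $\tau^p$ and $\tau^q$ put weights $p$ and $q$ on the same $\delta$-separated points. Thus $W(\tau^p,\tau^q)\ge\frac\delta2\|p-q\|_1$. Joint convexity gives $W(\pi^p,\tau^p)\le u$, and likewise for $q$. This proves the second inequality. ∎

**Proof of Theorem 3.** A maximal $\delta$-separated subset of the unit ball has at least $\delta^{-D}$ points, by comparison of volumes.

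*Proof of (5).* Apply Lemma 2(ii) with $\delta=1/2$ and $m=2^D$. Label the plans by binary words of length $D$. For a shorter word $\alpha$, let $\pi_\alpha$ be the average over its extensions. Then $\pi_\alpha$ is the midpoint of $\pi_{\alpha0}$ and $\pi_{\alpha1}$, and
$$W(\pi_{\alpha0},\pi_{\alpha1})\ge\tfrac12-2u\ge\tfrac14.$$

Put $k=\lceil1/(8u)\rceil$, so that $k<1/(4u)$. Divide the segment $[\pi_{\alpha0},\pi_{\alpha1}]$ into $2k$ equal parts. Let $f(-k),\dots,f(k)$ be the values of $\mathcal R$ at the division points. Two consecutive parts have total length at least $1/(4k)>u$. By Lemma 2(i), every second difference of $f$ is at least $1/\Lambda$. So $f(i)-i^2/(2\Lambda)$ is convex, and
$$j(\pi_{\alpha0},\pi_{\alpha1})\ge\frac{k^2}{2\Lambda}\ge\frac1{128\Lambda u^2}.$$
Average over the words of each length and sum over the $D$ lengths. The sum telescopes:
$$\frac D{128\Lambda u^2}\le2^{-D}\sum_s\mathcal R(\pi_s)-\mathcal R(\pi_\varnothing)\le\frac2r.$$
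This is (5).

*Proof of (6).* Apply Lemma 2(ii) with $\delta=8u\le1$ and $m\ge\max(2,\delta^{-D})$. Let $q$ be uniform, and let $p_n$ be the empirical distribution of $n$ independent uniform indices $S_1,\dots,S_n$.

**First**, we identify a polynomial. By Definition 3,
$$\mathcal R(\pi^p)=\sum_{s_1,\dots,s_K}\psi_{s_1\dots s_K}\,p_{s_1}\cdots p_{s_K}.$$
The coefficients are finite because $\psi$ is integrable under $\pi^q$. Consequently,
$$\mathcal R(\pi^{p_n})=n^{-K}\sum_{i_1,\dots,i_K}\psi_{S_{i_1}\dots S_{i_K}}.$$
The expectation of a summand depends only on which of $i_1,\dots,i_K$ coincide. A pattern with $h$ distinct indices occurs $n(n-1)\cdots(n-h+1)$ times. Hence there is a polynomial $g$ of degree at most $K$, with $g(0)=0$, such that
$$g(1/n)=\mathbb E\,\mathcal R(\pi^{p_n})-\mathcal R(\pi^q)\qquad\text{for all }n\ge1.$$
Jensen's inequality and (10) give $0\le g(1/n)\le2/r$.

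**Second**, we bound $g$ near zero. Put $n_0=2K^2$, and let $\|\cdot\|_\infty$ be the supremum norm on $[0,1/n_0]$. Markov's inequality for polynomials gives
$$\|g'\|_\infty\le2K^2n_0\|g\|_\infty=n_0^2\|g\|_\infty.$$
Every point of this interval lies within $1/(2n_0^2)$ of some $1/n$ with $n\ge n_0$. Thus $\|g\|_\infty\le2/r+\frac12\|g\|_\infty$, and $\|g'\|_\infty\le16K^4/r$. It follows that
$$g(1/n)\le\frac{16K^4}{rn}\tag{11}$$
for $n\ge n_0$. For $n<n_0$, (11) follows from $g(1/n)\le2/r$.

**Third**, take $n=\lfloor m/2\rfloor\ge m/3$. The vector $p_n$ misses at least half of the indices, so $\|p_n-q\|_1\ge1$. By (10), $W(\pi^{p_n},\pi^q)\ge2u$. Lemma 2(i), followed by Jensen's inequality for the midpoint term, gives
$$\frac1{2\Lambda}\le\mathbb E\,j(\pi^{p_n},\pi^q)\le\frac12g(1/n).$$
Together with (11), this yields $\Lambda\ge rm/(48K^4)$, which implies (6). ∎

### A.3 Proofs of Results of §5.2

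We work with distributions $\zeta\in\Pi(\mathbb P\times\mathbb S)$ of triples $(x,z,y)$. Let $\pi_\zeta$ be the $(x,y)$-marginal, and put $A(\zeta)=\int\langle z,y\rangle\,d\zeta$. Both are affine and continuous on the compact set $\Pi(\mathbb P\times\mathbb S)$. Therefore $\mathcal M(\pi)=\max\{A(\zeta):\pi_\zeta=\pi\}$ is finite, concave and upper semi-continuous, and $-\gamma\mathcal M$ is a regularizer.

**Lemma 3 (Mixing increases the latent correlation).** *Let $\zeta_0,\zeta_1\in\Pi(\mathbb P\times\mathbb S)$. Given $(X,Z)\sim\mathbb P\times\mathbb S$, draw conditionally independent $Y_i\sim\zeta_i(\cdot|X,Z)$, and put $d=\mathbb E\|Y_1-Y_0\|$. There is $\zeta$ with $\pi_\zeta=\frac12(\pi_{\zeta_0}+\pi_{\zeta_1})$ and $A(\zeta)\ge0$ that has the following property. For every convex $\mathcal H$ finite at $\pi_{\zeta_0}$ and $\pi_{\zeta_1}$, the functional $\mathcal G(\zeta')=\mathcal H(\pi_{\zeta'})-\gamma A(\zeta')$ satisfies*
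$$d^2\le\frac{7A(\zeta)}\gamma\big[\mathcal G(\zeta_0)+\mathcal G(\zeta_1)-2\mathcal G(\zeta)\big].\tag{12}$$

*Proof.* Draw an independent $Z'\sim\mathbb S$. Set $Y=Y_1$ if $\langle Z',Y_1-Y_0\rangle>0$, and $Y=Y_0$ otherwise. Given $(X,Z,Y_0,Y_1)$ with $Y_0\ne Y_1$, this choice is a fair coin. Hence $(X,Y)$ has the required law, and
$$\mathbb E\langle Z,Y\rangle=\bar A:=\tfrac12\big(A(\zeta_0)+A(\zeta_1)\big).$$
Moreover,
$$\mathbb E\langle Z',Y\rangle=\tfrac12\mathbb E|\langle Z',Y_1-Y_0\rangle|=c_0d,$$
where $c_0=\frac12\mathbb E|Z'_1|$ and $c_0^2>1/7$.

For every angle $\phi$, the vector $Z_\phi=Z\cos\phi+Z'\sin\phi$ is standard Gaussian and independent of $X$. Let $\zeta$ be the law of $(X,Z_\phi,Y)$, with $\phi$ chosen to maximize the correlation. Then $A(\zeta)=\sqrt{\bar A^2+c_0^2d^2}$, so
$$d^2\le7\big(A(\zeta)^2-\bar A^2\big)\le14A(\zeta)\big(A(\zeta)-\bar A\big).$$
By convexity of $\mathcal H$, the bracket in (12) is at least $2\gamma(A(\zeta)-\bar A)$. ∎

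**Proof of Theorem 4.** Let $\mathcal H$ be proper, convex and lsc. Then $\mathcal G$ has a minimizer by compactness. For any two minimizers, (12) gives $d=0$. Taking them equal shows that $y$ is a function of $(x,z)$ under a minimizer. Taking them arbitrary shows uniqueness. In particular, the inner infimum in (7) is the same over maps as over all $\zeta$.

(a) Take $\mathcal H=\mathcal F$ on $\Pi(\mathbb P,\mathbb Q)$ and $+\infty$ elsewhere. The minimizer $\zeta^*$ is given by a unique map $T^*$. Compare it with an OT plan extended by an independent $z$, for which $A=0$. This gives
$$\mathcal F(\pi_{T^*})\le\mathrm{Cost}+\gamma A(\zeta^*)\le\mathrm{Cost}+\gamma w(\mathbb Q).$$

(b) Take $\mathcal H=\mathcal L(\hat v,\cdot)$ and $\zeta_0=\zeta^*$. Let $\zeta_1$ be the law of $(x,z,\hat T(x,z))$. Then $\mathcal G(\zeta_1)-\inf\mathcal G=\varepsilon_1$. By Lemma 1 for the input $(x,z)$, also $\mathcal G(\zeta^*)-\inf\mathcal G=\varepsilon_2$. Apply (12) with $A(\zeta)\le w(\mathcal Y)$. The same argument works when $\zeta_1$ is not given by a map.

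(c) Take $\mathcal H$ as in (a), $\zeta_0=\zeta^*$, and any feasible $\zeta_1$ with excess cost at most $t$. The resulting $\zeta$ is feasible, so $A(\zeta)\le w(\mathbb Q)$. The bracket in (12) is at most $t$.

(d) Let the problem be $r$-stable around $\pi_0$. Put $\pi^*=\pi_{T^*}$ and $e=\mathcal F(\pi^*)-\mathrm{Cost}$. Applying stability along the segment $[\pi_0,\pi^*]$ gives
$$W(\pi^*,\pi_0)\le r\max(1,e).$$

Let $Y^*=T^*(X,Z)$. Given $(X,Y^*)$, draw $Y_0$ using a measurable family of $\mathbb W_1$-optimal couplings between $\pi^*(\cdot|X)$ and $\pi_0(\cdot|X)$. Optimality of $\zeta^*$ against the law of $(X,Z,Y_0)$ yields
$$e\le\gamma\,\mathbb E\langle Z,Y^*-Y_0\rangle\le\gamma\Big[(b-2)\,W(\pi^*,\pi_0)+2\,\mathbb E\big(\|Z\|-(b-2)\big)_+\Big].$$
Put $s=\sqrt{2\log(1/r)}\ge1$. By Gaussian concentration, the last expectation is at most
$$\int_s^\infty\exp(-t^2/2)\,dt\le r.$$
Thus $e\le\gamma br\max(1,e)=\frac12\max(1,e)$. It follows that $e\le1/2$ and $W(\pi^*,\pi_0)\le r$.

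Finally, let $(\hat v,\hat\pi)$ have gaps with $\varepsilon_1+\varepsilon_2\le r/(14b\sqrt D)$ for $\mathcal F-\gamma\mathcal M$. Choose $\zeta_1$ attaining $\mathcal M(\hat\pi)$. It has the same gaps in (7). Since $w(\mathcal Y)\le\sqrt D$, part (b) gives
$$W(\hat\pi,\pi^*)^2\le7\sqrt D\,(\varepsilon_1+\varepsilon_2)/\gamma\le r^2.$$
Therefore $W(\hat\pi,\pi_0)\le2r$. ∎
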